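\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Near Optimality of Finite Memory Q-Learning for General POMDPs without Filter Stability: Sharp Model-Independent Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study Q-learning for discounted POMDPs when a window of length $N$ of past observations and actions takes the place of the state. Kara and Y\"uksel showed that these iterations converge, and bounded the loss of the learned policy by a series of filter stability errors, each maximized over all control policies. We bound the loss with no assumption on the filter, for an arbitrary Borel state space and arbitrary measurable kernels. Suppose that the system starts from the invariant measure of the exploration policy and that exploration fills the first window. With $m$ actions, discount factor $\beta$ and costs in $[0,1]$, the losses $R_N$ then satisfy a bound $\sum_N R_N^p\le C(m,\beta,p)$, valid for all models, if and only if $p\ge2$ and $m\beta^p<1$. In the worst case, the number of window lengths at which the learned policy fails to be $\epsilon$-optimal is $\epsilon^{-p_*+o(1)}$, where $p_*=\max\{2,\log m/\log(1/\beta)\}$. For other absolutely continuous priors, we give a necessary and sufficient condition for asymptotic optimality under all costs and discount factors. The condition involves only the exploration policy, and it is not needed when the costs are observed.
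\end{abstract}

\section{Introduction}

A partially observed Markov decision process (POMDP) can be rewritten as a fully observed problem whose state is the conditional law of the hidden state. A learner who does not know the model cannot compute this law. A common alternative is to run Q-learning on a window of recent observations and actions. This paper asks what can be guaranteed about the resulting policy when nothing is known about the state space, the transition kernel or the channel.

\medskip\noindent{\bf On approximation methods.}
Finite models for POMDPs can be obtained by quantizing the beliefs under continuity conditions \cite{SYL}, or from compressions of the history that are assumed to predict well \cite{AIS}. Lower bounds for controllers with a limited number of memory bits are given in \cite{KES}. Window policies are known to be near optimal under filter stability \cite{KY22} and under an observability condition that implies it \cite{GMR}.

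\medskip\noindent{\bf On learning with finite windows and controlled filter stability.}
Singh, Jaakkola and Jordan \cite{SJJ} proved the convergence of Q-learning based on the current observation. Our starting point is the main theorem of Kara and Y\"uksel \cite[Theorem 4.1]{KY23}. It establishes convergence for every window length $N$ and a Borel state space, and it bounds the expected loss of the learned policy by
\begin{equation}\label{old}
\frac{2\|c\|_\infty}{1-\beta}\sum_{t=0}^\infty\beta^tL_t .
\end{equation}
Here $L_t$ is the supremum, over all control policies, of the expected total variation distance at time $t+N$ between two filters. One is the true filter. The other is restarted at time $t$ from the invariant measure $\pi^*$ of the exploration policy.

Later work has relaxed the ergodicity needed for convergence \cite{KY24}, obtained Wasserstein and sample path versions of \eqref{old} \cite{DKY}, and treated continuous observations \cite{KBY} and function approximation \cite{Kara26}. Finite-time guarantees for other window methods appear in \cite{CHS,AES,JK}. In all of these works, the window approximation error is controlled through some form of filter stability. This property can fail in very small models. Section \ref{sec:ex} contains an eight-state example with $L_t\ge1/2$ for all $t\ge1$ and all $N$.

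\medskip\noindent{\bf On prediction with a short memory.}
Prediction does not require stability. Sharan, Kakade, Liang and Valiant \cite{SKLV} showed that a window of length $N$ predicts a finite hidden Markov model with average relative entropy error $O(\log|\X|/N)$. Park and Tu \cite{PT} extended this to continuous state spaces with nondegenerate noise, and showed that some regularity of the kernel is then necessary. These results do not concern control performance. We borrow from \cite{SKLV} the idea of summing over window lengths. In place of mutual information, which may be infinite, we use the optimal cost itself, which is a bounded supermartingale in the window length. This removes all dependence on the state space.

\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item[(i)] In Section \ref{sec:win}, we show that the error of the limit Q-values and the loss of the learned policy are $p$-th power summable over $N$ when $p\ge2$ and $m\beta^p<1$ (Theorems \ref{thm:value} and \ref{thm:loss}). The constants do not depend on the state space, the observation alphabet, the kernels or the exploration probabilities.
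\item[(ii)] In Section \ref{sec:Q}, we state the main result, Theorem \ref{thm:main}, for the unchanged algorithm of \cite{KY23}. When exploration fills the first window, all terms of \eqref{old} with $t\ge1$ are replaced by this summable sequence. The term $t=0$ is needed only under the exploration policy, and it vanishes for the prior $\pi^*$.
\item[(iii)] In Section \ref{sec:fs}, we identify exactly the stability that is needed for other absolutely continuous priors.
\item[(iv)] In Section \ref{sec:ex}, we show that the range of $p$ is exact, including its boundary.
\end{itemize}

To our knowledge, these are the first performance bounds for this algorithm that hold uniformly over all models. The proofs use $L^p$ error propagation in the manner of Munos \cite{Munos} and the performance difference identity \cite{KL}. The examples use the potential-based shaping of Ng, Harada and Russell \cite{NHR}. A threshold at $m\beta^2=1$ also occurs in a different problem, the sample complexity of open loop planning \cite{BM}.

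\section{Partially Observed Markov Decision Processes and Their Value Functions}

Let the state space $\X$ be standard Borel, let the observation space $\Y$ be finite, and let $\U=\{0,\dots,m-1\}$ with $m\ge2$. Given the past, $Y_t$ has law $O(\cdot|X_t)$ and $X_{t+1}$ has law $\T(\cdot|X_t,U_t)$, where $O$ and $\T$ are stochastic kernels. The cost $c:\X\times\U\to[0,1]$ is measurable. Any bounded cost can be brought into $[0,1]$ by an increasing affine map, which rescales all losses and preserves the greedy policies defined below. We fix $\beta\in(0,1)$ and write
\[
H=\frac1{1-\beta},\qquad z(f)=\int f\,dz,\qquad \|z-z'\|_{TV}=\sup_{|f|\le1}|z(f)-z'(f)| .
\]

A \emph{plan} is a map $g$ from finite strings over $\Y$ to $\U$. It selects $U_k=g(Y_1,\dots,Y_k)$, so that $U_0=g(\emptyset)$. Let
\[
J_g(x)=E^g\Big[\sum_{k\ge0}\beta^kc(X_k,U_k)\,\Big|\,X_0=x\Big]\in[0,H].
\]
For a probability measure $z$ on $\X$, define
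\[
J(z,g)=z(J_g),\qquad Q^*(z,u)=\inf_{g:\,g(\emptyset)=u}J(z,g),\qquad J^*(z)=\min_uQ^*(z,u).
\]
Suppose $z$ is the conditional law of the current state given the controller's information, including the current observation. Given that information, every admissible policy continues as a plan or a mixture of plans. Hence $J^*(z)$ is the optimal cost over all admissible policies, that is, the value function of the belief-MDP.

As infima of linear functions, $J^*$ and $Q^*(\cdot,u)$ are concave; see also \cite{SS}. We will also use
\begin{equation}\label{dist}
d(z,z'):=\sup_g|J(z,g)-J(z',g)|\le\frac H2\|z-z'\|_{TV}.
\end{equation}

The \emph{exploration policy} draws $U_t$ from $\sigma(\cdot|Y_t)$, where $\sigma(u|y)>0$ for all $u$ and $y$. This includes the independent exploration of \cite{KY23}. We assume that the resulting Markov chain $\{X_t\}$ has an invariant probability measure $\pi^*$. The law of the corresponding stationary process $\{(X_t,Y_t,U_t)\}_{t\in\mathbb Z}$ is denoted by $P$, and its expectation by $E$.

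\section{A Growing Window Representation and Its Sliding Window Approximation}\label{sec:win}

\subsection{The optimality equation on growing windows}

For $n\ge0$, let
\[
I_t^n=(Y_{t-n},U_{t-n},\dots,Y_{t-1},U_{t-1},Y_t),
\]
and let $\W_n$ be the finite set of values of $I_0^n$ that have positive $P$-probability. For $I\in\W_n$, put
\begin{gather*}
\psi(I)=P(X_0\in\cdot\,|I_0^n=I),\qquad C^*(I,u)=\int c(x,u)\,\psi(I)(dx),\\
P^*(y|I,u)=\iint O(y|x')\,\T(dx'|x,u)\,\psi(I)(dx).
\end{gather*}
Write $Iuy$ for the window obtained by appending $(u,y)$ to $I$. It belongs to $\W_{n+1}$ exactly when $P^*(y|I,u)>0$, and all sums over $y$ are restricted to this case. By stationarity, $\psi(Iuy)$ is the Bayesian update of $\psi(I)$ by $(u,y)$.

The true optimal values given a window are
\[
v(I)=J^*(\psi(I)),\qquad q(I,u)=Q^*(\psi(I),u).
\]
The continuation of a plan can be chosen separately for each next observation. Therefore
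\begin{equation}\label{true}
q(I,u)=C^*(I,u)+\beta\sum_yP^*(y|I,u)\,v(Iuy),\qquad v(I)=\min_uq(I,u).
\end{equation}

\subsection{The sliding window approximation}

Let $s$ be the map that deletes the oldest observation and the oldest action of a window. The approximate model of \cite{KY23} is the finite MDP on $\W_N$ with optimality equation
\begin{equation}\label{approx}
Q^N(I,u)=C^*(I,u)+\beta\sum_yP^*(y|I,u)\,V^N(s(Iuy)),\qquad V^N(I)=\min_uQ^N(I,u).
\end{equation}
Its solution is unique and takes values in $[0,H]$.

A map $\gamma^N$ from windows of length $N$ to $\U$ is \emph{greedy} if $Q^N(I,\gamma^N(I))=V^N(I)$ on $\W_N$. We fix an arbitrary greedy policy for each $N$. Applying $\gamma^N$ to the sliding window, starting from $I$, defines a plan $\gamma^N_I$. We study
\[
e_N(I)=\max_u|Q^N(I,u)-q(I,u)|,\qquad \Delta_N(I)=J(\psi(I),\gamma_I^N)-v(I).
\]
The first is the error in the Q-values. The second is the loss of $\gamma^N$ in the true system, relative to an optimal controller that starts with the same information and never forgets.

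Comparison of \eqref{true} with \eqref{approx} shows that $q$ solves \eqref{approx} up to a residual made of the differences $v(Iuy)-v(s(Iuy))$. These are increments of a bounded supermartingale indexed by $N$, so their squares are summable over $N$. In $L^p$, each step of dynamic programming multiplies an error by at most $\beta m^{1/p}$. This leads to the condition
\begin{equation}\label{range}
2\le p<\infty,\qquad \rho:=\beta m^{1/p}<1 .
\end{equation}
For any $m$ and $\beta$, all sufficiently large $p$ satisfy \eqref{range}.

\subsubsection{Error in the Q-values}

\begin{theorem}\label{thm:value}
Under \eqref{range},
\[
\Big(\sum_{N=0}^\infty E\big[e_N(I_0^N)^p\big]\Big)^{1/p}\le\frac{2H}{1-\rho}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:value}.
\end{proof}

\subsubsection{Loss of the greedy policy in the true system}

\begin{theorem}\label{thm:loss}
Under \eqref{range},
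\[
\Big(\sum_{N=0}^\infty E\big[\Delta_N(I_0^N)^p\big]\Big)^{1/p}\le K_p:=\frac{6+m^{1/p}}{(1-\beta)(1-\beta m^{1/p})^2}.
\]
In particular, $\Delta_N(I_0^N)\to0$ almost surely and in mean.
\end{theorem}
\begin{proof}
See Appendix \ref{app:loss}.
\end{proof}

\section{Finite Memory Q Iterations: Convergence and Near Optimality}\label{sec:Q}

The learner follows the exploration policy and sees the realized costs. It starts from an arbitrary table. At each time $t\ge N$ it updates only the entry $(I,u)=(I_t^N,U_t)$, according to
\begin{equation}\label{alg}
Q_{t+1}(I,u)=(1-\alpha_t)Q_t(I,u)+\alpha_t\Big(c(X_t,U_t)+\beta\min_{u'}Q_t(I_{t+1}^N,u')\Big).
\end{equation}

\begin{assumption}\label{ass}\hfill
\begin{itemize}
\item[1.] At the $n$-th visit to a pair $(I,u)$, the learning rate is $\alpha_t=1/(n+1)$.
\item[2.] Along the learning run, $T^{-1}\sum_{t<T}f(X_t)\to\pi^*(f)$ almost surely for each bounded measurable $f$.
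\end{itemize}
\end{assumption}

The second item holds from every initial law under the positive Harris recurrence assumed in \cite{KY23}. It also holds if $\pi^*$ is ergodic and the initial law is absolutely continuous with respect to $\pi^*$.

As in \cite{KY23}, costs are counted from the time at which the first window is full. Let $X_0$ have a law $\mu\ll\pi^*$, let the exploration policy choose $U_0,\dots,U_{N-1}$, and let $\gamma^N$ act from time $N$ on. Write $P_\mu$ and $E_\mu$ for probability and expectation under exploration from $\mu$, and put
\[
z_N^\mu=P_\mu(X_N\in\cdot\,|I_N^N),\qquad z_N^*=\psi(I_N^N).
\]
The expected loss and the filter error under exploration are
\[
R_N(\mu)=E_\mu\Big[J\big(z_N^\mu,\gamma^N_{I_N^N}\big)-J^*(z_N^\mu)\Big],\qquad
\bar L_N(\mu)=E_\mu\|z_N^\mu-z_N^*\|_{TV}.
\]
We have $\bar L_N(\mu)\le L_0$, with $L_0$ as in \eqref{old}, and $\bar L_N(\pi^*)=0$. We abbreviate $R_N=R_N(\pi^*)=E[\Delta_N(I_0^N)]$.

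\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[i.] The iterates \eqref{alg} converge almost surely to $Q^N$ on $\W_N\times\U$.
\item[ii.] Let $p$ satisfy \eqref{range} and let $p'=p/(p-1)$. There are numbers $\epsilon_N\ge0$ with $\sum_N\epsilon_N^p\le K_p^p$ such that
\begin{equation}\label{new}
R_N(\mu)\le\Big\|\frac{d\mu}{d\pi^*}\Big\|_{L^{p'}(\pi^*)}\epsilon_N+\frac{\bar L_N(\mu)}{1-\beta}
\end{equation}
for all $N$ and all $\mu$ with a density in $L^{p'}(\pi^*)$. In particular, for every $\epsilon>0$,
\begin{equation}\label{count}
\sum_{N=0}^\infty R_N^p\le K_p^p,\qquad \#\{N:R_N>\epsilon\}\le(K_p/\epsilon)^p .
\end{equation}
\item[iii.] Fix $m$ and $\beta$, and take suprema over all models, exploration policies and greedy policies. For $1\le p<\infty$,
\[
\sup\sum_{N=0}^\infty R_N^p<\infty\quad\Longleftrightarrow\quad p\ge2\ \text{ and }\ m\beta^p<1 .
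\]
Moreover, as $\epsilon\to0$,
\[
\sup\#\{N:R_N>\epsilon\}=\epsilon^{-p_*+o(1)},\qquad p_*=\max\Big\{2,\frac{\log m}{\log(1/\beta)}\Big\},
\]
and this supremum is of exact order $\epsilon^{-2}$ if $m\beta^2<1$.
\end{itemize}
\end{theorem}

Part (i) is essentially known \cite{KY23,KY24}. We include a short proof because we allow windows of probability zero.

\begin{proof}
(i) Let $F_t$ be a fixed bounded measurable function of $(X_i,Y_i,U_i)_{t\le i\le t+r}$. Let $\mathcal G_t$ be generated by $X_t$ and all variables with time index less than $t$. Then $E[F_t|\mathcal G_t]=f(X_t)$ for a bounded $f$ with $\pi^*(f)=E[F_0]$. Along each residue class modulo $r+1$, the variables $F_t-f(X_t)$ are bounded martingale differences, so their averages tend to zero. Assumption \ref{ass} thus gives, along the learning run,
\begin{equation}\label{lln}
\frac1T\sum_{t<T}F_t\to E[F_0]\quad\text{almost surely.}
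\end{equation}

Fix $(I,u)\in\W_N\times\U$. By \eqref{lln}, this pair is visited with positive frequency. Over these visits, the average cost tends to $C^*(I,u)$ and the empirical law of the next observation tends to $P^*(\cdot|I,u)$. In particular, next windows outside $\W_N$ have frequency zero.

The iterates are bounded by the larger of $H$ and the sup norm of the initial table. After $n$ visits, $Q_t(I,u)$ is the average of its initial value and the $n$ targets in \eqref{alg}. Let $D$ be the maximum of $\limsup_t|Q_t-Q^N|$ over $\W_N\times\U$. Comparing this average with \eqref{approx} gives $D\le\beta D$. Hence $D=0$.

(ii) For any $z$ and any $I\in\W_N$, the definition of $d$ gives
\begin{equation}\label{transfer}
J(z,\gamma_I^N)-J^*(z)\le\Delta_N(I)+2d(z,\psi(I)).
\end{equation}
Put $\epsilon_N=(E[\Delta_N(I_0^N)^p])^{1/p}$. By H\"older's inequality and stationarity,
\[
E_\mu[\Delta_N(I_N^N)]=E\Big[\frac{d\mu}{d\pi^*}(X_0)\,\Delta_N(I_N^N)\Big]\le\Big\|\frac{d\mu}{d\pi^*}\Big\|_{L^{p'}(\pi^*)}\epsilon_N .
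\]
Together with \eqref{transfer} and \eqref{dist}, this proves \eqref{new}. Theorem \ref{thm:loss} bounds $\sum_N\epsilon_N^p$. Taking $\mu=\pi^*$ gives \eqref{count}.

(iii) The upper bounds follow from \eqref{count}, which applies to every $p>p_*$, and also to $p=2$ if $m\beta^2<1$. For the lower bounds, the first three examples of Section \ref{sec:ex} provide finite models, irreducible under exploration, with the following properties:
\begin{align}
R_N&\ge\frac{\beta}{40\Lambda}&&\text{for $\Lambda^2/2-1$ values of $N$}&&(\Lambda\ge2\text{ even}),\label{low1}\\
R_N&\ge\frac{\beta^{h+1}}{80H}&&\text{for $m^{h-3}$ values of $N$}&&(h\ge3),\label{low2}\\
R_N&\ge\frac{\beta^{2j}}{32(3H+4)}&&\text{for at least $jm^{2j}/3$ values of $N$}&&(j\text{ large}).\label{low3}
\end{align}
If $p<2$, then \eqref{low1} makes $\sum_NR_N^p$ unbounded as $\Lambda\to\infty$. If $m\beta^p\ge1$, then \eqref{low3} makes it unbounded as $j\to\infty$.

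Finally, for small $\epsilon$, choose the largest $\Lambda$ and $h$ for which the bounds in \eqref{low1} and \eqref{low2} exceed $\epsilon$. The numbers of window lengths are then at least constant multiples of $\epsilon^{-2}$ and $\epsilon^{-\log m/\log(1/\beta)}$, respectively.
\end{proof}

\begin{remark}[Choosing the window length]
No prescribed $N$ is good for all models (Remark \ref{rem:single}), but a good one can be chosen without knowledge of the model. The sequence $a_n=E[v(I_0^n)]$ is nonincreasing by Lemma \ref{lem:incr}, and the expected cost of $\gamma^N$ is $a_N+R_N$. By \eqref{count} and H\"older's inequality, a length drawn uniformly from $\{M,\dots,2M-1\}$ gives an expected cost of at most
\[
a_M+K_pM^{-1/p}.
\]
The choice can also be made from the learning run. By \eqref{lln}, the time averages of
\[
\sum_{k<h}\beta^kc(X_{t+k},U_{t+k})\prod_{i=0}^k\frac{\one\{U_{t+i}=\gamma(I_{t+i}^N)\}}{\sigma(U_{t+i}|Y_{t+i})}
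\]
converge to the expected $h$-stage cost of $\gamma$. This holds simultaneously for the finitely many window policies $\gamma$ with $M\le N<2M$. Selecting the learned policy with the smallest average therefore attains, in the limit, the same bound up to an additional $\beta^hH$.
\end{remark}

\begin{remark}[A longer exploration phase]
Suppose that the system starts from $\pi^*$ and that $\gamma^N$ takes over at a time $\tau\ge N$. Relative to an optimal controller that takes over at time $\tau$ and remembers the whole past, its expected loss is $R_N+a_N-a_\tau$. Since $a_n$ converges, this tends to zero as $N\to\infty$, uniformly in $\tau\ge N$. The term $a_N-a_\tau$ is incurred by every controller that starts with only the current window.
\end{remark}

\section{On the Remaining Role of Filter Stability}\label{sec:fs}

A prior other than $\pi^*$ may carry information that no window can recover. For example, as in \cite{Kaijser}, let $Y_t$ be independent fair signs, let $B_{t+1}=B_tY_{t+1}$, and take $X_t=(B_t,Y_t)$. A prior that fixes the sign $B_0$ makes $B_N$ known, whereas $B_N$ is a fair sign under $z_N^*$. The next result shows that such persistent information is the only obstruction to asymptotic optimality.

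\begin{theorem}\label{thm:iff}
Fix $\T$, $O$, $\sigma$, $\pi^*$ and $\mu\ll\pi^*$. The following are equivalent.
\begin{itemize}
\item[(a)] $R_N(\mu)\to0$ for every cost $c$, every $\beta\in(0,1)$ and every choice of greedy policies.
\item[(b)] $E_\mu|z_N^\mu(f)-z_N^*(f)|\to0$ for every bounded measurable $f$.
\end{itemize}
\end{theorem}

\begin{proof}
For every $\lambda>0$,
\[
E_\mu[\Delta_N(I_N^N)]\le\lambda R_N+H\mu\{d\mu/d\pi^*>\lambda\}.
\]
Hence the left side tends to zero, by Theorem \ref{thm:loss}. Let $\mathcal J_h$ be the set of $h$-stage cost functions of plans. This set is finite because $\Y$ and $\U$ are finite. By \eqref{transfer}, for every $h$,
\begin{equation}\label{finiteh}
\limsup_NR_N(\mu)\le2\beta^hH+2\sum_{f\in\mathcal J_h}\limsup_NE_\mu|z_N^\mu(f)-z_N^*(f)| .
\end{equation}
Thus (b) implies (a).

Suppose that (b) fails for some $f$, which we may take with values in $[0,1]$. After replacing $f$ by $1-f$ if necessary, there is a $\delta>0$ such that
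\[
P_\mu\big(z_N^\mu(f)-z_N^*(f)>3\delta\big)\ge\delta\quad\text{for infinitely many }N.
\]
On this event, the interval $[z_N^*(f)+\delta,\,z_N^\mu(f)-\delta]$ contains one of the finitely many multiples of $\delta$ in $[0,1]$. Hence there are $\theta\in[0,1]$ and $\delta'>0$ such that the event
\[
\{z_N^*(f)\le\theta-\delta,\ z_N^\mu(f)\ge\theta+\delta\}
\]
has probability at least $\delta'$ for infinitely many $N$.

Take $c(x,0)=f(x)$ and $c(x,u)=\theta$ for $u\ne0$, and choose $\beta$ with $\beta H\le\delta/2$. On the last event, for every $u\ne0$,
\[
Q^N(I_N^N,0)\le\theta-\delta+\beta H<\theta\le Q^N(I_N^N,u).
\]
So $\gamma^N$ plays $0$, and its conditional expected cost is at least $\theta+\delta$. On the other hand, $J^*(z_N^\mu)\le\theta+\beta H$. It follows that $R_N(\mu)\ge\delta\delta'/2$ infinitely often, and (a) fails.
\end{proof}

When the cost is determined by the actions and observations, condition (b) is not needed.

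\begin{corollary}
Suppose $c(x,u)=E[\hat c(u,Y_1)|X_0=x,U_0=u]$ for some $\hat c:\U\times\Y\to[0,1]$. Then $R_N(\mu)\to0$ for every $\mu\ll\pi^*$.
\end{corollary}

\begin{proof}
We use the theorem of Blackwell and Dubins \cite{BD}. If $\nu\ll\nu'$ are laws of a sequence of finite-valued variables, then their conditional laws of the future, given the first $N$ terms, merge in total variation $\nu$-almost surely. We apply it to the observations and actions under $P_\mu$ and $P_{\pi^*}$.

Let $f\in\mathcal J_h$ come from the plan $g$. Then $z_N^\mu(f)$ and $z_N^*(f)$ are the conditional expectations given $I_N^N$, under these two laws, of the same variable
\[
\sum_{k<h}\beta^k\hat c(U_{N+k},Y_{N+k+1})\prod_{i=0}^k\frac{\one\{U_{N+i}=g(Y_{N+1},\dots,Y_{N+i})\}}{\sigma(U_{N+i}|Y_{N+i})}.
\]
This variable is bounded uniformly in $N$. Hence the sum in \eqref{finiteh} is zero for every $h$.
\end{proof}

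\section{Examples and Sharpness of the Bounds}\label{sec:ex}

The examples rest on one observation. Potential-based shaping \cite{NHR} does not change the true control problem, but a potential on the hidden state does change the sliding window model. Given a bounded base cost $c_0$ and a measurable $\Phi:\X\to[-1,1]$, let
\begin{equation}\label{shape}
c(x,u)=c_0(x,u)+\beta\int\Phi(x')\,\T(dx'|x,u)-\Phi(x).
\end{equation}
We rescale $c$ to $[0,1]$ at the end of each example. Put $\varphi(I)=\psi(I)(\Phi)$, let $C_0^*$ be the window cost corresponding to $c_0$, and define
\[
b_N(I,u)=\beta\sum_yP^*(y|I,u)\big[\varphi(Iuy)-\varphi(s(Iuy))\big],\qquad I\in\W_N.
\]

\begin{lemma}\label{lem:shape}
The loss $J(z,g)-J^*(z)$ of any plan is the same for $c$ as for $c_0$. The greedy policies for $c$ are the optimal stationary policies of the MDP on $\W_N$ with the transitions of \eqref{approx} and the \emph{apparent cost} $C_0^*+b_N$.
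\end{lemma}

\begin{proof}
The added terms in \eqref{shape} telescope, and they change $J(z,g)$ by $-z(\Phi)$ for every $g$. Next,
\[
C^*(I,u)=C_0^*(I,u)+\beta\sum_yP^*(y|I,u)\varphi(Iuy)-\varphi(I).
\]
Substitution in \eqref{approx} shows that $Q^N(I,u)+\varphi(I)$ solves the optimality equation for the cost $C_0^*+b_N$.
\end{proof}

Two of the examples use a stopped random walk. Let $\xi_1,\dots,\xi_n$ be independent fair signs, and let $\Lambda$ be a positive integer with $\Lambda^2\ge2n$. Let $\tau$ be the first time at which the partial sums reach $\pm\Lambda$, with $\tau=\infty$ if they never do. Define
\[
G_\Lambda(\xi_1,\dots,\xi_n)=\frac1\Lambda\sum_{i=1}^n\one\{\tau\ge i\}\,\xi_i\in[-1,1].
\]
The summands are martingale differences. Kolmogorov's inequality gives $P(\tau\le n)\le1/2$, and hence
\begin{equation}\label{walk}
P\big(\one\{\tau\ge i\}\,\xi_i=-1\big)\ge1/4\qquad(1\le i\le n).
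\end{equation}

Except in the third example, the observations are independent fair signs that the actions do not affect, exploration is uniform, and
\[
c_0(x,u)=\eta\,\one\{u\ne0\}\quad\text{for some }\eta\in(0,1].
\]
Always playing $0$ is then optimal, and $\Delta_N(I)$ is the expected discounted sum of the fees $\eta$ paid by $\gamma^N$. The true window process has exactly the transitions in \eqref{approx}. Since $c\in[-2,3]$, rescaling divides the losses by $5$.

In the first three examples the hidden state is a record $X_t=I_t^R$, with $R$ large enough to contain every variable used in the cost. The channel reads the last entry of the record.

\medskip\noindent{\bf First example: the exponent $2$.}
Let $\Lambda$ be even, $n=\Lambda^2/2$, $\eta=\beta/(2\Lambda)$, and
\[
\Phi(X_{t+1})=\one\{U_t=1\}\,G_\Lambda(Y_t,Y_{t-1},\dots,Y_{t-n+1}).
\]
For $1\le N<n$, the window $I_{t+1}^N$ contains the first $N$ arguments of $G_\Lambda$, and $I_{t+1}^{N+1}$ contains one more. Thus
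\[
b_N(I_t^N,u)=\frac\beta\Lambda\,\one\{u=1\}\,\one\{\tau\ge N+1\}\,Y_{t-N}.
\]
The apparent cost does not depend on past actions, so every greedy policy minimizes it at each stage. By \eqref{walk}, such a policy plays $1$ with probability at least $1/4$ at each time. Its expected loss is at least $\eta H/4\ge\beta/(8\Lambda)$. Rescaling gives \eqref{low1}.

\begin{remark}\label{rem:single}
For a given $N\ge1$, take $\Phi(X_{t+1})=\one\{U_t=1\}Y_{t-N}$ and $\eta=\beta/2$. The same argument gives $R_N=\beta H/20$ after rescaling. So no model-independent bound on $R_N$ tends to zero with $N$. A uniform statement has to allow exceptional window lengths, as \eqref{count} does.
\end{remark}

\medskip\noindent{\bf Second example: the exponent $\log m/\log(1/\beta)$.}
Let $h\ge3$ and $\eta=\beta^h/(2H)$. Label the $m^{h-3}$ words $w\in\U^h$ with $w_1=0$ and $w_2=w_h=1$ as $w^{(N)}$, for $h\le N<h+m^{h-3}$. Define
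\[
\Phi(X_{t+1})=\sum_N\one\{(U_{t-h+1},\dots,U_t)=w^{(N)}\}\,Y_{t-N}.
\]
At most one term is nonzero. Fix $N$ in this range and put $w=w^{(N)}$. The only sign contained in $I_{t+1}^{N+1}$ and not in $I_{t+1}^N$ is $Y_{t-N}$. Hence
\[
b_N(I_t^N,U_t)=\beta\,\one\{(U_{t-h+1},\dots,U_t)=w\}\,Y_{t-N}.
\]
Consider the event
\[
Y_{h-1-N}=-1,\qquad (U_{-i},\dots,U_{-1})\ne(w_1,\dots,w_i)\quad\text{for }2\le i<h .
\]
It is determined by $I_0^N$, and its probability is at least $\frac12(1-\sum_{i\ge2}m^{-i})\ge\frac14$. Fix a window $I$ in this event.

The policy that plays $w$ and then $0$ forever completes $w$ at time $h-1$ and at no other time $t\ge0$. Indeed, the event excludes the times before $h-2$, completion at time $h-2$ would require $U_0=w_2=1$, and completion after time $h-1$ would require a further action $1$. The optimal apparent cost from $I$ is therefore at most $\eta H-\beta^h=-\beta^h/2$.

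Now consider a greedy policy. If it completes $w$ at a time $t\ge0$, the term $b_N$ contributes at least $-\beta^{t+1}$ to its discounted apparent cost. It has then played $w_2=1$ at time $t-h+2\ge0$, at a discounted fee of $\eta\beta^{t-h+2}$. Different completions correspond to different fees. Its apparent cost is thus at least $-\beta^{h-1}\Delta_N(I)/\eta$.

Comparing the two bounds gives $\Delta_N(I)\ge\beta\eta/2=\beta^{h+1}/(4H)$. Taking expectations and rescaling gives \eqref{low2}.

\medskip\noindent{\bf Third example: the boundary $m\beta^p=1$.}
The first two examples use binary observations and uniform exploration, and they apply to every greedy policy. They determine $p_*$, but they leave the case $m\beta^p=1$ undecided. Appendix \ref{app:third} gains a further factor of order $\log(1/\epsilon)$ in the number of window lengths and proves \eqref{low3}. That construction uses a larger observation alphabet, nonuniform exploration and a particular greedy policy.

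\medskip\noindent{\bf Fourth example: an unstable filter.}
Let $m=2$ and $\eta=\beta/2$. The state is $X_t=(Y_t,B_t,D_t)$, where
\[
B_{t+1}=(1-U_t)B_t+U_tY_{t+1},\qquad D_{t+1}=U_tB_t,\qquad\Phi(X_t)=D_t .
\]
Under exploration this chain is irreducible on its eight reachable states, and $P(B_t=Y_t|Y_t)=3/4$. Suppose a policy plays $1$ at time $t-1$ and $0$ afterwards. The true filter knows that $B_{t+N}=Y_t$, whereas the restarted filter gives this event probability $3/4$. Thus $L_t\ge1/2$ for all $t\ge1$ and all $N$. The bound \eqref{old} stays away from zero, while Theorem \ref{thm:main} gives $R_N\to0$.

This model also shows why we let exploration fill the first window. Start from $\pi^*$, but play $0$ during the first $N\ge1$ steps. The posterior given the resulting window $I=I_N^N$ is still $\psi(I)$, and
\[
b_N(I,1)=\beta(Y_0-Y_1)/2,
\]
which equals $-\beta$ with probability $1/4$. In that case, playing $1$ once and then $0$ forever has apparent cost $-\beta/2$. Since $|b_N(\cdot,u)|\le2\beta u=4\eta u$, the apparent cost of a greedy policy is at least $-4\Delta_N(I)$. Hence $\Delta_N(I)\ge\beta/8$. After rescaling, the expected loss is at least $\beta/160$ for every $N\ge1$.

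\section{Concluding Remarks}

We showed that finite memory Q-learning, taking over from stationary exploration, is asymptotically optimal for every POMDP with a Borel state space and finite observation and action sets. The number of window lengths at which it is not $\epsilon$-optimal is bounded independently of the model, and we determined the exponent of this bound.

The results have limits. They concern the limit of the iterations and say nothing about the number of samples needed to approach it. The bound \eqref{old} remains the relevant one when the first window is filled by an arbitrary policy, and the fourth example shows that some assumption is then unavoidable. Under the Dobrushin conditions of \cite{KY23}, \eqref{old} also gives an exponential rate, which no model-independent bound can do. Two questions remain open: the exact order of the number of exceptional lengths when $m\beta^2\ge1$, and the boundary case $m\beta^p=1$ when exploration is required to be uniform.

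\appendix

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

Let $\tilde P$ be the law of the process that agrees with $P$ up to $(X_0,Y_0)$ and uses independent uniform actions $U_0,U_1,\dots$. On the variables up to $(X_k,Y_k)$, its density with respect to $P$ is
\[
\prod_{t=0}^{k-1}\frac1{m\,\sigma(U_t|Y_t)},
\]
which is a function of $I_k^k$. A density that is a function of the conditioning variable does not change conditional laws. Therefore
\begin{equation}\label{post}
\tilde P(X_k\in\cdot\,|I_k^n)=\psi(I_k^n)\qquad\text{for }n\ge k\ge0 .
\end{equation}

\begin{lemma}\label{lem:incr}
Let $f=v$, or $f=q(\cdot,u)$ for a fixed $u$. For each $k\ge0$, the sequence $\{f(I_k^n)\}_{n\ge k}$ is a $\tilde P$-supermartingale. For $p\ge2$ and every integer $r\ge0$,
\[
\sum_{N\ge k}\tilde E\big|f(I_k^{N+r})-f(I_k^N)\big|^p\le rH^p .
\]
\end{lemma}

\begin{proof}
By \eqref{post}, $\psi(I_k^n)=\tilde E[\psi(I_k^{n+1})|I_k^n]$, and the right side is a finite convex combination. Concavity of $J^*$ and $Q^*(\cdot,u)$ gives the supermartingale property.

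Thus $Z_n=H-f(I_k^n)$ is a submartingale with values in $[0,H]$, and
\[
\tilde EZ_{N+r}^2-\tilde EZ_N^2=\tilde E(Z_{N+r}-Z_N)^2+2\tilde E\big[Z_N(Z_{N+r}-Z_N)\big]\ge\tilde E(Z_{N+r}-Z_N)^2 .
\]
The sum of the left side over $N\ge k$ telescopes to at most $rH^2$. Finally, $|Z_{N+r}-Z_N|^p\le H^{p-2}(Z_{N+r}-Z_N)^2$.
\end{proof}

Theorem \ref{thm:value} is the case $k=0$ of the next lemma.

\begin{lemma}\label{lem:err}
Under \eqref{range}, for every $k\ge0$,
\[
\Big(\sum_{N\ge k}\tilde E\big[e_N(I_k^N)^p\big]\Big)^{1/p}\le\frac{2H}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Subtract \eqref{true} from \eqref{approx} and use $|V^N-v|\le e_N$ on $\W_N$. This gives
\[
e_N(I)\le\beta\max_u\sum_yP^*(y|I,u)\Big(e_N(s(Iuy))+|v(s(Iuy))-v(Iuy)|\Big).
\]
Raise this to the power $p$, apply Jensen's inequality, and bound the maximum over $u$ by the sum. Let $N\ge k$. By \eqref{post}, the $\tilde P$-probability of $(U_k,Y_{k+1})=(u,y)$ given $I_k^N=I$ is $P^*(y|I,u)/m$. Hence
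\begin{equation}\label{step}
\tilde E\big[e_N(I_k^N)^p\big]\le\rho^p\,\tilde E\Big[\big(e_N(I_{k+1}^N)+|v(I_{k+1}^N)-v(I_{k+1}^{N+1})|\big)^p\Big].
\end{equation}

Fix $M$ and put
\[
x_k=\Big(\sum_{N=k}^M\tilde E\big[e_N(I_k^N)^p\big]\Big)^{1/p},
\]
so that $x_k=0$ for $k>M$. We bound the term $N=k$ using $e_N\le H$. For the terms with $N\ge k+1$, we use \eqref{step}, Minkowski's inequality, and Lemma \ref{lem:incr} at time $k+1$ with $r=1$. The result is
\[
x_k\le H+\rho\,(x_{k+1}+H).
\]
Backward induction gives $x_k\le(1+\rho)H/(1-\rho)\le 2H/(1-\rho)$. Now let $M\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

Let $P^{\gamma^N}$ be the law of the process that agrees with $P$ up to $(X_0,Y_0)$ and uses $U_k=\gamma^N(I_k^N)$ for $k\ge0$. On the variables up to $(X_k,Y_k)$,
\begin{equation}\label{dens}
\frac{dP^{\gamma^N}}{d\tilde P}=\prod_{t=0}^{k-1}m\,\one\{U_t=\gamma^N(I_t^N)\}\le m^k .
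\end{equation}
This density is a function of $I_k^{N+k}$. Under $P^{\gamma^N}$, therefore, $I_k^{N+k}\in\W_{N+k}$ almost surely, and the conditional law of $X_k$ given $I_k^{N+k}$ is $\psi(I_k^{N+k})$. Define
\[
A_{N,k}=q\big(I_k^{N+k},\gamma^N(I_k^N)\big)-v(I_k^{N+k})\in[0,H].
\]
By \eqref{true},
\[
A_{N,k}=E^{\gamma^N}\big[c(X_k,U_k)+\beta v(I_{k+1}^{N+k+1})\,\big|\,I_k^{N+k}\big]-v(I_k^{N+k}).
\]
Multiply by $\beta^k$, condition on $I_0^N$, and sum over $k$. The terms in $v$ telescope, and we obtain
\[
\Delta_N(I_0^N)=\sum_{k\ge0}\beta^kE^{\gamma^N}[A_{N,k}\,|\,I_0^N].
\]
Minkowski's inequality, Jensen's inequality and \eqref{dens} now give
\begin{equation}\label{mink}
\Big(\sum_NE\big[\Delta_N(I_0^N)^p\big]\Big)^{1/p}\le\sum_{k\ge0}\rho^k\Big(\sum_N\tilde E\big[A_{N,k}^p\big]\Big)^{1/p}.
\end{equation}

Since $\gamma^N$ is greedy, $q(I,\gamma^N(I))-v(I)\le2e_N(I)$ on $\W_N$. Consequently,
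\[
A_{N,k}\le2e_N(I_k^N)+\max_u\big|q(I_k^{N+k},u)-q(I_k^N,u)\big|+\big|v(I_k^{N+k})-v(I_k^N)\big| .
\]
For $N\ge k$, apply Lemma \ref{lem:err} to the first term. Apply Lemma \ref{lem:incr} with $r=k$ to the other two, bounding the $p$-th power of the maximum by the sum over $u$. For the $k$ indices $N<k$, use $A_{N,k}\le H$. Then
\[
\Big(\sum_N\tilde E\big[A_{N,k}^p\big]\Big)^{1/p}\le\frac{4H}{1-\rho}+(mk)^{1/p}H+2k^{1/p}H .
\]
We have $k^{1/p}\le k$ and $\sum_kk\rho^k\le(1-\rho)^{-2}$. The right side of \eqref{mink} is thus at most
\[
\frac{(6+m^{1/p})H}{(1-\rho)^2}=K_p .
\]
In particular $\sum_N\Delta_N(I_0^N)^p$ is integrable, which gives the last assertion of the theorem. \qed

\section{Construction of the Third Example}\label{app:third}

We prove \eqref{low3}. Put
\[
h=2j,\qquad M=m^j,\qquad r=\lfloor M/2\rfloor,\qquad \Lambda=\big\lceil\sqrt{2rj}\,\big\rceil,
\]
and take $j$ so large that $\beta/\Lambda>1/M$. We identify $\U^j$ with the integers modulo $M$.

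In this model, a small apparent gain leads the learner to copy an observed symbol into its actions. Copying is penalized, but only after the symbol has left the window, so the approximate model regards the match as unlikely. The same penalty affects $j$ consecutive window lengths.

\medskip\noindent{\bf Dynamics.}
The observation is $Y_t=(\kappa_t,\zeta_t,\xi_t)$. The symbols $\zeta_t$ are uniform on $\U^j$ and the $\xi_t$ are fair signs. All of these variables are independent and unaffected by the actions.

The clock $\kappa_t\in\{0,\dots,h\}$ stays at $0$ under action $0$ and moves from $0$ to $1$ under any other action. It then runs through $1,\dots,h$ and returns to $0$, whatever the actions. We call such a run a \emph{session}. The $h$ actions taken at clock values $1,\dots,h$ form a word $(a,i)\in\U^j\times\U^j$. We call $a$ its \emph{guess} and $i$ its \emph{address}.

The exploration actions are independent. They equal $0$ with probability $1-1/h$, and the other actions are equally likely. Then $P(\kappa_0=0)=1/2$. The hidden state is a sufficiently long record $I_t^R$, ranging over the strings that the clock permits. This finite chain is irreducible under exploration.

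\medskip\noindent{\bf Costs.}
Call $\ell\in\{3,\dots,rM+2\}$ a \emph{slot}, with address $\ell\bmod M$. Each address has $r$ slots. For a session that ends at time $t$, meaning $\kappa_t=h$, the \emph{symbol} of slot $\ell$ is $\zeta_{t-\ell j}$. The base cost $c_0$ is:
\begin{itemize}
\item $3H$ for playing $0$ at clock value $0$;
\item $1$ at the end of a session with word $(a,i)$, if $a$ equals the symbol of some slot with address $i$;
\item $0$ otherwise.
\end{itemize}

We consider the $rMj\ge jm^{2j}/3$ window lengths $2j\le N<(rM+2)j$. To each we assign the slot $\ell(N)=\lfloor N/j\rfloor+1$, whose address we denote by $i(N)$. Then
\begin{equation}\label{slot}
N<\ell(N)\,j\le N+j .
\end{equation}
Each address $i$ is assigned to $rj$ lengths $N_1<\dots<N_{rj}$. If a session with address $i$ ends at time $t$, put
\[
\Phi(X_{t+1})=G_\Lambda(\xi_{t-N_1},\dots,\xi_{t-N_{rj}}).
\]
If $\kappa_t\ne h$, put $\Phi(X_{t+1})=0$. Define $c$ by \eqref{shape}, so that $c\in[-2,3H+2]$.

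\medskip\noindent{\bf The greedy policies.}
Fix $N$ in the range above, and consider a session that ends at time $t$. The window $I_t^N$ contains exactly the symbols of the slots $\ell<\ell(N)$, which we call \emph{visible}. Let $n_i$ be the number of the other slots that have address $i$. The slots $\ell\ge\ell(N)$ are consecutive, so $|n_i-n_{i'}|\le1$ for all $i$ and $i'$. The apparent cost at time $t$ is
\[
F(a,i)=\frac\beta\Lambda\,\one\{i=i(N)\}\,\chi+
\begin{cases}
1&\text{if $a$ is a visible symbol with address $i$},\\
1-(1-1/M)^{n_i}&\text{otherwise}.
\end{cases}
\]
Here $\chi$ equals $\xi_{t-N}$ if the walk for address $i(N)$ has not stopped before this sign, and $\chi=0$ otherwise. At all other clock values the apparent cost equals the base cost.

Apart from the charge $3H$, all apparent costs lie in $[-1,2]$. Playing $0$ at clock value $0$ thus has a total apparent cost of at least $3H-\beta H>2H$, while a policy that never does so has a total of at most $2H$. Hence every greedy policy starts a session as soon as it can.

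The function $F$ depends only on symbols and signs with time indices in $[t-N,t-h]$. These lie in the window at all times from $t-h$ to $t$. The word played in a session affects neither the observations nor the apparent cost at any other time. It follows that an action within a session is greedy exactly when it is the next letter of a word that minimizes $F$ among the extensions of the letters already played.

Let $\zeta^*$ be the symbol of slot $\ell(N)$. By \eqref{slot}, it lies in the window at clock values $1,\dots,j$, and also one step before the session. We choose a greedy policy $\gamma^N$ that, at clock value $k\in\{1,\dots,j\}$, plays the $k$-th letter of $\zeta^*$ whenever this action is greedy.

\medskip\noindent{\bf The loss.}
For a session ending at time $h$, consider the three events
\[
\kappa_0=0,\qquad\chi=-1,\qquad\text{$\zeta^*$ differs from all visible symbols with address $i(N)$}.
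\]
They are independent and are determined by $I_0^N$. Their probabilities are $1/2$, at least $1/4$ by \eqref{walk}, and at least $1-r/M\ge1/2$. Fix a window $I$ in their intersection, which has probability at least $1/16$.

The numbers $1-(1-1/M)^{n_i}$ differ from one another by at most $1/M<\beta/\Lambda$. So every minimizer of $F$ has address $i(N)$, and $(\zeta^*,i(N))$ is a minimizer. Thus $\gamma^N$ plays this word, and its true base cost at time $h$ is $1$.

Compare this with the plan that takes the same actions as $\gamma_I^N$, except for the guess in the first session. It chooses a guess different from all symbols with address $i(N)$ that are contained in $I$, which is possible since $r<M$. Given $I$, the remaining symbols are independent and uniform. The expected base cost of this plan at time $h$ is therefore at most $r/M\le1/2$, and its base costs at all other times equal those of $\gamma_I^N$.

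By Lemma \ref{lem:shape}, $\Delta_N(I)\ge\beta^h/2$. The expected loss is thus at least $\beta^{2j}/32$. Dividing by $3H+4$ to rescale the cost gives \eqref{low3}. \qed

\end{document}
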